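\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\noindent
{\large\bf A short proof by discounting of the equivalence of two average
cost criteria for semi-Markov control processes}\\
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract:} Ja\'skiewicz compared the ratio-average and
time-average expected costs of semi-Markov control processes on Borel spaces
under drift, minorization and regularity conditions. We give a short proof of
her theorem, with one necessary correction, using no stopping times and no
renewal theory. Under her assumptions the two costs agree for every stationary
policy. The optimal values agree if the ratio-average value is nonnegative, or
if the sojourn times are uniformly integrable. A two-state example shows that
the last assertion is false without such a proviso.\\

\noindent {\bf Key Words:} Semi-Markov control models, Borel state space,
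average cost, discounted occupation measure, Tauberian theorem.

\section{The model}

The long-run cost of a semi-Markov control process can be averaged in two
ways. The {\it ratio-average cost} compares the expected cost of $n$
transitions with their expected duration. The {\it time-average cost} compares
the expected cost incurred by time $t$ with $t$. The main theorem of
Ja\'skiewicz \cite{jas} states that, in a geometrically ergodic model on a
Borel space, the two criteria have the same optimal value and agree on
stationary policies. We derive the second assertion, and a corrected form of
the first, from a single identity for discounted sums. Earlier work is
discussed at the end of this section.

The state space $X$ and the action space $A$ are Borel spaces. The actions
available at $x$ form a nonempty set $A(x)\subset A$, and
$K:=\{(x,a):x\in X,\ a\in A(x)\}$ is a Borel set. Transitions occur at times
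$0=T_0\le T_1\le\ldots.$ At time $T_n$ the controller observes the state
$x_n$, chooses $a_n\in A(x_n)$ and is charged $c(x_n,a_n)$, where $c$ is a
Borel function on $K$. As in \cite{jas}, given the history up to and including
$a_n$, the next state $x_{n+1}$ and the sojourn time $T_{n+1}-T_n$ are
independent, and their laws are Borel kernels evaluated at $(x_n,a_n)$. The
first kernel is denoted by $q$. We write $T$ for a sojourn time, $P^a_x$ and
$E^a_x$ for its law and expectation at $(x,a)$, and
$$\tau(x,a):=E^a_xT,\qquad qu(x,a):=\int_X u(y)\,q(dy|x,a).$$

Let $\Pi$ be the class of all randomized history-dependent policies. Let
$F\subset\Pi$ be the class of stationary policies, that is, Borel maps $f$
with $f(x)\in A(x)$. A policy $\pi$ and an initial state $x$ determine a
probability $P^\pi_x$ with expectation $E^\pi_x$. With
$N(t):=\sup\{n:T_n\le t\}$, the two criteria are
$$
J(x,\pi):=\limsup_{n\to\infty}
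\frac{E^\pi_x\sum_{k=0}^{n-1}c(x_k,a_k)}{E^\pi_xT_n},\qquad
j(x,\pi):=\limsup_{t\to\infty}
\frac{E^\pi_x\sum_{k=0}^{N(t)}c(x_k,a_k)}{t}.
$$

The following three groups of assumptions are those of \cite{jas}.\\

\noindent {\bf B} Basic assumptions. There are constants $b,B,L>0$ and a Borel
function $V:X\to[1,\infty)$ such that, for every $x\in X$:\\
(i) $A(x)$ is compact;\\
(ii) $c(x,\cdot)$ is lower semicontinuous;\\
(iii) $q(D|x,\cdot)$ is continuous for every Borel set $D\subset X$;\\
(iv) $\tau(x,\cdot)$ is continuous and $b\le\tau(x,\cdot)\le B$;\\
(v) $|c(x,\cdot)|\le LV(x)$;\\
(vi) $qV(x,\cdot)$ is continuous.\\

\noindent {\bf GE} Geometric ergodicity assumptions. There are a Borel set
$C\subset X$, constants $\lambda,\delta\in(0,1)$ and $\eta>0$, and a
probability measure $\mu$ with $\mu(C)=1$ such that:\\
(i) $qV\le\lambda V+\eta1_C$ on $K$;\\
(ii) $V$ is bounded on $C$;\\
(iii) $q(D|x,a)\ge\delta\mu(D)$ for $x\in C$, $a\in A(x)$ and Borel
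$D\subset C$.\\

\noindent {\bf R} Regularity condition. There are $\epsilon>0$ and $\beta<1$
such that $P^a_x(T\le\epsilon)\le\beta$ for $x\in C$ and $a\in A(x)$.\\

Functions on $X$ are also regarded as functions on $K$. For a Borel function
$u$ on $X$ or $K$ we put $\|u\|_V:=\sup|u|/V$, and we write $u\in L^\infty_V$
when this norm is finite.

One more hypothesis appears in \cite{jas}, under the name of uniform
integrability:
$$
\lim_{t\to\infty}\sup_{x\in C}\sup_{a\in A(x)}P^a_x(T>t)=0.
\eqno({\bf I})
$$
It holds automatically, because $P^a_x(T>t)\le B/t$. Uniform integrability in
the usual sense is the following condition, which we need only when the
optimal cost is negative.\\

\noindent {\bf U} Uniform integrability condition:
$$\lim_{t\to\infty}\sup_{(x,a)\in K}E^a_x(T;\,T>t)=0.$$

For countable state spaces, Ross \cite{ross} compared the two criteria for
stationary policies, and Sch\"al \cite{schal} compared the optimal values. The
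closest work is \cite{jas}. The proof there stops a submartingale at $N(t)+1$,
and most of the effort goes into showing that $E^\pi_xV(x_{N(t)+1})=o(t)$, by
means of returns to $C$, renewal estimates and a measurable selection. Related
equivalence results are the subject of \cite{lv} and, for weakly continuous
transition laws, of \cite{jn}. We have not compared their proofs with ours.
Our statements about \cite{jas} refer to its arXiv version.

We weight the $n$th stage by $e^{-\alpha T_n}$ instead of stopping at time
$t$, and then no terminal term has to be estimated. The tools are classical.
Passing from discounted to average costs by an Abelian inequality is standard
in dynamic programming. The Tauberian argument in Lemma 2 is Karamata's
\cite{kar}. Lemma 3 is Nummelin's residual kernel construction \cite{num},
which Vega-Amaya \cite{va} used in fixed-point form for semi-Markov models.
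Adding a constant to $V$ to obtain a contraction is a device used by Hairer
and Mattingly \cite{hm}.

The only result of control theory that we quote is the optimality equation for
the ratio-average cost. It defines the constant $g$ and is also the starting
point of \cite{jas}. For proofs see \cite{hlv,aj,vl}.\\

\noindent {\sc Proposition:} Under ({\bf B}, {\bf GE}) there are a constant
$g$, a function $h\in L^\infty_V$ on $X$ and a policy $f^*\in F$ such that,
for all $x\in X$,
\begin{equation}\label{oe}
h(x)=\min_{a\in A(x)}\,[\,c(x,a)-g\tau(x,a)+qh(x,a)\,],
\end{equation}
the minimum is attained at $f^*(x)$, and
$g=\inf_{\pi\in\Pi}J(x,\pi)=J(x,f^*)$.

\section{Main result}

\noindent {\sc Theorem:} Assume ({\bf B}, {\bf GE}, {\bf R}) and let
$x\in X$.\\
(a) If $g\ge0$ (for instance, if $c\ge0$), or if ({\bf U}) holds, then
$$g=\inf_{\pi\in\Pi}j(x,\pi).$$
(b) For every $f\in F$,
$$j(x,f)=J(x,f).$$

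\noindent {\sc Corollary:} Under ({\bf B}, {\bf GE}, {\bf R}), the policy
$f^*$ is time-average optimal in $F$. If $g\ge0$ or ({\bf U}) holds, it is
time-average optimal in $\Pi$.\\

Part (b), and part (a) for $g\ge0$, are proved under exactly the hypotheses of
\cite{jas}. Part (a) is stated in \cite{jas} with no proviso for $g<0$. We do
not prove it in that form, because it is false (Remark 1). Remark 2 shows that
uniform integrability at each state separately is enough. The proof of the
Theorem does not use either remark.\\

\noindent{\bf 1. Discounted sums.}
Fix $x\in X$ and $\pi\in\Pi$, and write $E:=E^\pi_x$. For $0<\alpha\le1$ put
$$
m_\alpha(u):=\alpha\sum_{n=0}^\infty E\,e^{-\alpha T_n}u(x_n,a_n),
\qquad
\tau_\alpha(y,a):=E^a_y\int_0^Te^{-\alpha s}\,ds .
$$
Then $0\le\tau_\alpha\le\tau$, and $\tau_\alpha\uparrow\tau$ as
$\alpha\downarrow0$. By ({\bf R}),
$$\tau_\alpha\ge\kappa1_C,\qquad\kappa:=(1-\beta)(1-e^{-\epsilon})>0.$$
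We have $E^a_ye^{-\alpha T}=1-\alpha\tau_\alpha(y,a)$, and the sojourn time is
conditionally independent of the next state. Hence, for every Borel $u\ge0$
on $X$,
\begin{equation}\label{step}
E\,e^{-\alpha T_{n+1}}u(x_{n+1})
=E\,e^{-\alpha T_n}\big[(1-\alpha\tau_\alpha)\,qu\big](x_n,a_n).
\end{equation}

\noindent {\sc Lemma 1:} There are constants $M$ and $M'$, independent of
$\alpha\in(0,1]$, such that\\
(a) $m_\alpha(V)\le M$;\\
(b) $m_\alpha(\tau_\alpha)=1$;\\
(c) $|m_\alpha(u-qu)|\le\alpha M'\|u\|_V$ for every $u\in L^\infty_V$ on
$X$.\\

\noindent{\it Proof:} Let $w:=\alpha V+\eta/\kappa$. By ({\bf GE}, i) and
$\tau_\alpha\ge\kappa1_C$,
$$
(1-\alpha\tau_\alpha)\,qw
\le\alpha(\lambda V+\eta1_C)+\frac\eta\kappa(1-\alpha\tau_\alpha)
\le w-\alpha(1-\lambda)V.
$$
So (\ref{step}) gives
$$
\alpha(1-\lambda)E\,e^{-\alpha T_n}V(x_n)
\le E\,e^{-\alpha T_n}w(x_n)-E\,e^{-\alpha T_{n+1}}w(x_{n+1}),
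$$
and all terms are finite by induction. Summing over $n$ proves (a) with
$M:=(V(x)+\eta/\kappa)/(1-\lambda)$.

Now let $u\in L^\infty_V$, so that $|qu|\le(\lambda+\eta)\|u\|_VV$. By (a),
we may apply (\ref{step}) to $u$ and sum over $n$, the series being
absolutely convergent. The result is
\begin{equation}\label{id}
m_\alpha(u-qu)=\alpha\,[\,u(x)-m_\alpha(\tau_\alpha\,qu)\,].
\end{equation}
The choice $u=1$ gives (b), and (c) follows with
$M':=V(x)+B(\lambda+\eta)M$. $\Box$\\

To return to real time, put
$$Z_u(t):=E\sum_{n=0}^\infty1_{[T_n\le t]}\,u(x_n,a_n),\qquad
u\in L^\infty_V.$$
This is well defined, and $|Z_u(t)|\le e^tm_1(|u|)<\infty$. In particular
$N(t)<\infty$ almost surely, and $j(x,\pi)=\limsup_{t\to\infty}Z_c(t)/t$.\\

\noindent {\sc Lemma 2:} Let $u\in L^\infty_V$.\\
(a) $\limsup_{\alpha\downarrow0}m_\alpha(u)\le\limsup_{t\to\infty}Z_u(t)/t$.\\
(b) If $u\ge0$ and $m_\alpha(u)\to\ell$ as $\alpha\downarrow0$, then
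$Z_u(t)/t\to\ell$ as $t\to\infty$.\\

\noindent{\it Proof:} (a) If $\gamma>\limsup Z_u(t)/t$, then
$Z_u(t)\le\gamma t+d$ for some constant $d$ and all $t\ge0$. By Fubini's
theorem,
$$m_\alpha(u)=\alpha^2\int_0^\infty e^{-\alpha t}Z_u(t)\,dt
\le\gamma+\alpha d.$$
(b) Let $\sigma_\alpha$ be the finite measure on $[0,1]$ given by
$$
\int\varphi\,d\sigma_\alpha:=\alpha\sum_{n=0}^\infty
E\,e^{-\alpha T_n}\varphi(e^{-\alpha T_n})\,u(x_n,a_n).
$$
For $k=0,1,\ldots$ and small $\alpha$, its $k$th moment is
$m_{(k+1)\alpha}(u)/(k+1)$, which tends to $\ell/(k+1)$. By the Weierstrass
theorem, $\sigma_\alpha$ converges weakly to $\ell$ times Lebesgue measure.
The function $\varphi(s):=s^{-1}1_{[1/e,1]}(s)$ is bounded and has a single
discontinuity. Therefore
$$
\alpha Z_u(1/\alpha)=\int\varphi\,d\sigma_\alpha\longrightarrow
\ell\int_{1/e}^1\frac{ds}s=\ell.\quad\Box
$$

\noindent{\bf 2. Poisson's equation.}
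By ({\bf GE}, iii) and $\mu(C)=1$, the kernel
$\tilde q(\cdot|y,a):=q(\cdot|y,a)-\delta1_C(y)\mu(\cdot)$ is nonnegative.
Put $\Lambda:=\eta/\delta$, $W:=V+\Lambda$ and
$\rho:=(\lambda+\Lambda)/(1+\Lambda)<1$. By ({\bf GE}, i) and $V\ge1$,
\begin{equation}\label{contr}
\tilde qW\le qV+\Lambda-\eta1_C\le\lambda V+\Lambda\le\rho W.
\end{equation}
A subscript $f\in F$ will mean that the action at each state $y$ is $f(y)$.\\

\noindent {\sc Lemma 3:} For each $f\in F$ there are a nonzero measure $\nu$
on $X$ with $\nu(V)<\infty$ and a constant $M''$ with the following property.
Every $u\in L^\infty_V$ on $X$ can be written as
\begin{equation}\label{poisson}
u=\nu(u)1_C+\hat u-q_f\hat u,\qquad\|\hat u\|_V\le M''\|u\|_V .
\end{equation}

\noindent{\it Proof:} Put $\hat u:=\sum_{n\ge0}\tilde q_f^{\,n}u$ and
$\nu:=\delta\sum_{n\ge0}\mu\tilde q_f^{\,n}$. By (\ref{contr}),
$|\hat u|\le\|u\|_VW/(1-\rho)$, so $M'':=(1+\Lambda)/(1-\rho)$ will do. Also
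$\nu\ge\delta\mu$, and $\nu(V)\le\delta\mu(W)/(1-\rho)<\infty$ by
({\bf GE}, ii). Finally,
$$\hat u-u=\tilde q_f\hat u=q_f\hat u-\delta\mu(\hat u)1_C
=q_f\hat u-\nu(u)1_C.\quad\Box$$

\noindent{\bf 3. The proof of the Theorem.}
(b) Let $\pi=f$. We show that both costs equal $\nu(c_f)/\nu(\tau_f)$. Note
that $0<\nu(\tau_f)<\infty$.

Iterating ({\bf GE}, i) gives $EV(x_n)\le V(x)+\eta/(1-\lambda)$. Summing
(\ref{poisson}) along the chain, we get
$$
E\sum_{k=0}^{n-1}u(x_k)=\nu(u)s_n+\hat u(x)-E\hat u(x_n)=\nu(u)s_n+O(1),
$$
where $s_n:=\sum_{k<n}P^f_x(x_k\in C)$. For $u=\tau_f$ the left side is
$ET_n\ge nb$, so $s_n\to\infty$. Taking $u=c_f$ and dividing, we obtain
$J(x,f)=\nu(c_f)/\nu(\tau_f)$.

Next apply $m_\alpha$ to (\ref{poisson}). By Lemma 1(c),
\begin{equation}\label{prop}
|m_\alpha(u)-\nu(u)\,m_\alpha(1_C)|\le\alpha M'M''\|u\|_V .
\end{equation}
Take $u=(\tau_\alpha)_f$. Then $\|u\|_V\le B$, $m_\alpha(u)=1$ by Lemma 1(b),
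and $\nu(u)\uparrow\nu(\tau_f)$ as $\alpha\downarrow0$ by monotone
convergence. Hence $m_\alpha(1_C)\to1/\nu(\tau_f)$. Using (\ref{prop}) again,
we see that $m_\alpha(u)\to\nu(u)/\nu(\tau_f)$ for every fixed
$u\in L^\infty_V$ on $X$. Lemma 2(b), applied to the positive and negative
parts of $c$, now gives $Z_c(t)/t\to\nu(c_f)/\nu(\tau_f)$.

(a) By (b) and the Proposition, $j(x,f^*)=g$. Let $\pi\in\Pi$ be arbitrary.
Equation (\ref{oe}) implies $c\ge g\tau+h-qh$ on $K$, so Lemmas 2(a) and 1(c)
give
\begin{equation}\label{lower}
j(x,\pi)\ge\limsup_{\alpha\downarrow0}m_\alpha(c)
\ge\limsup_{\alpha\downarrow0}\,g\,m_\alpha(\tau).
\end{equation}
Since $m_\alpha(\tau)\ge m_\alpha(\tau_\alpha)=1$, the right side is at least
$g$ when $g\ge0$. For the other case, note that for every $t>0$
\begin{equation}\label{tail}
0\le\tau(y,a)-\tau_\alpha(y,a)\le\alpha t^2/2+E^a_y(T;\,T>t).
\end{equation}
Under ({\bf U}), therefore, $\tau_\alpha\to\tau$ uniformly on $K$. Then
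$m_\alpha(\tau)\to1$ by Lemma 1(a),(b), and the right side of (\ref{lower})
equals $g$. $\Box$\\

The Corollary follows, since $j(x,f^*)=g\le J(x,f)=j(x,f)$ for all
$f\in F$.\\

\noindent {\sc Remark 1:} {\it Assumptions ({\bf B}, {\bf GE}, {\bf R},
{\bf I}) alone do not imply $g=\inf_\pi j(x,\pi)$.} Let $X=\{0,1\}$,
$A(x)=[0,1]$ and $c\equiv-1$, and let $q(\cdot|x,a)$ be uniform on $X$. Set
$T=1$ if $x=0$ or $a=0$. If $x=1$ and $a>0$, set
$$
T=\frac12\ \mbox{ with probability }1-a,\qquad
T=\frac12+\frac1{2a}\ \mbox{ with probability }a.
$$
Then $\tau\equiv1$, so $J\equiv-1$ and $g=-1$. All the assumptions hold with
$V(x)=1+x$, $C=\{0\}$, $\mu$ the point mass at $0$, $b=B=L=\eta=1$,
$\lambda=3/4$ and $\delta=\epsilon=\beta=1/2$.

Let $\pi$ choose $a_n=2^{-n}$. By the Borel--Cantelli lemma, almost surely
$T_{n+1}-T_n=1-x_n/2$ for all large $n$. The states $x_1,x_2,\ldots$ are
independent and uniform, so $T_n/n\to3/4$ and $N(t)/t\to4/3$ almost surely.
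Fatou's lemma gives
$$
j(x,\pi)=-\liminf_{t\to\infty}\frac{E^\pi_x(N(t)+1)}t\le-\frac43<g .
$$
In particular, no stationary policy is time-average optimal. Since $T=1$ on
$C$, it would not help to read ({\bf I}) as uniform integrability on $C$. The
step of \cite{jas} that fails is Lemma 8 there. It bounds by $B$ the mean
length of the sojourn containing $t$, but that sojourn is length-biased.\\

\noindent {\sc Remark 2:} {\it In part (a), condition ({\bf U}) can be
weakened to}
\begin{equation}\label{local}
\lim_{t\to\infty}\sup_{a\in A(y)}E^a_y(T;\,T>t)=0
\qquad\mbox{\it for each }y\in X.
\end{equation}
This holds, for example, whenever all the action sets are finite.

By (\ref{tail}) and (\ref{local}), the functions
$r_\alpha(y):=\sup_{a\in A(y)}(\tau-\tau_\alpha)(y,a)$ decrease pointwise to
$0$ as $\alpha\downarrow0$, and $0\le r_\alpha\le B$. In view of
(\ref{lower}) and Lemma 1(b), it suffices to prove
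$m_\alpha(r_\alpha)\to0$.

Put $Qr(y):=\sup_{a\in A(y)}\tilde qr(y,a)$. Integration against a Borel
kernel and taking suprema over the sections of $K$ preserve upper
semianalyticity \cite[Propositions 7.47 and 7.48]{bs}. So each $Q^ir_\alpha$
is upper semianalytic, and hence universally measurable. For every such
function $r$ with $0\le r\le B$, identity (\ref{id}) remains valid and gives
$$m_\alpha(r)\le\alpha B+m_\alpha(qr)\le\alpha B+M\mu(r)+m_\alpha(Qr).$$
By (\ref{contr}), $0\le Q^nr_\alpha\le B\min(1,\rho^nW)$. Iterating the last
display $n$ times therefore yields
\begin{equation}\label{iter}
m_\alpha(r_\alpha)\le n\alpha B+M\sum_{i=0}^{n-1}\mu(Q^ir_\alpha)
+\rho^nB(1+\Lambda)M.
\end{equation}

For fixed $y$, the function $\tilde qr(y,\cdot)$ is continuous whenever $r$ is
bounded and universally measurable. For Borel $r$ this follows from
({\bf B}, iii). In general, take a dense sequence $(a^k)$ in $A(y)$. By
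({\bf B}, iii), the measure $\sum_k2^{-k}q(\cdot|y,a^k)$ dominates every
$q(\cdot|y,a)$, and $r$ equals a bounded Borel function outside one of its
null sets.

Dominated convergence and Dini's theorem on the compact set $A(y)$ now show,
by induction on $i$, that $Q^ir_\alpha\downarrow0$ pointwise. Thus
$\mu(Q^ir_\alpha)\to0$ for each $i$. Letting $\alpha\downarrow0$ and then
$n\to\infty$ in (\ref{iter}) proves the claim.

\end{document}
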